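# Learning Linear Model Trees from Nondegenerate Slopes, for Any Law of the Splitting Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for linear model trees are greedy, and they can miss the tree that generated the data. For arbitrary leaf models the problem contains the learning of decision trees, for which no polynomial-time method is known. We show that nondegenerate slopes remove this obstacle, whatever the marginal law of the splitting variables and whatever the shape of the tree. We assume sub-Gaussian noise, bounded sub-Gaussian regressors, and one of two conditions. In the first, the leaf coefficient vectors are robustly linearly independent, and the second moment matrix of the regressors is nonsingular and does not depend on the splitting variables. In the second, the dependence between regressors and splitting variables is unrestricted, but the slopes carry a small random perturbation, the regressor vector is rarely short, and the number $p$ of regressors exceeds a polynomial in the other parameters.

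Our algorithm, GLIDER, then predicts any ensemble with $K$ leaves in total to squared error $\varepsilon$. Its running time is the size of the data times a polynomial in $K$, $1/\varepsilon$, the conditioning parameters and logarithms. For a single tree it returns a tree with at most $K$ leaves and error $p/n$, up to a polynomial in $K$, the conditioning parameters and logarithms. Under the second condition, this also requires that the regressors are not collinear within nodes. Greedy splitting can need $2^{K-2}$ leaves on data covered by our results.

*Keywords:* Boosting, Distribution-free learning, Piecewise linear model, Regression trees, Scalable algorithms.

## 1 Introduction

A linear model tree divides the cases by a sequence of threshold tests and uses a linear regression in each leaf. It can be read in the same way as a CART tree (Breiman et al., 1984), and it needs far fewer leaves when the response has linear trends. A basic question is whether a fast algorithm can find such a tree when the data really come from one. We study this question with $n$ cases, $p$ regressors, $d$ candidate splitting variables and $K$ leaves.

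The classical methods M5 (Quinlan, 1992) and GUIDE (Loh, 2002) choose one split at a time. So does the method of Zheng and Chen (2019), whose analysis concerns the consistent identification of the segments.

The PILOT algorithm of Raymaekers et al. (2023) is our starting point. It fits univariate models in the nodes and hands the residuals down the tree, so that a split search has the same order of cost as in CART. Its guarantees cover additive functions and linear functions. They do not cover a general linear model tree, in which the slope of one variable changes with the value of another.

Wider searches are more expensive. The dynamic program of van den Bos et al. (2024) finds an optimal tree, at a worst-case cost that is exponential in the depth. CLARITree (Wang et al., 2026) uses lookahead. It provably does at least as well as the greedy tree on the training objective, and its running time contains the fourth power of the number of predictors.

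The closest guarantee is that of Diakonikolas et al. (2020). Up to logarithms, they obtain error $Kp/n+\sqrt{K/n}$ in time $np^2$, with no condition on the coefficients. However, the splitting variables must lie in a known set of constant size. They point out that removing this restriction would give an efficient learner for decision trees. The best known general bound for that problem is quasipolynomial (Ehrenfeucht and Haussler, 1989), and there are conditional superpolynomial lower bounds when the output must be a tree (Koch et al., 2023).

One way around this barrier is to restrict the law of the splitting variables, for instance to a randomly perturbed product distribution (Kalai and Teng, 2008; Brutzkus et al., 2020). Another is to ignore the tree and fit a mixture of regressions (Sedghi et al., 2016; see also the recent preprint arXiv:2612.50967). Such methods can find the leaf models when, for example, the regressors are Gaussian and independent of the leaf. In a tree, however, the leaf is often a function of the regressors.

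We put the assumptions on the linear models instead. The method is called GLIDER, for **G**rowing **LI**near model trees by **DE**coding **R**esiduals. It needs light-tailed regressors and noise, together with a rank condition (Condition R) or sufficiently many randomly perturbed slopes (Condition G). Under these conditions, which are stated in Section 3.1, its main properties are:

- **Arbitrary splitting variables.** Their marginal law is unrestricted. They may be deterministic functions of one another, and an irrelevant variable may agree with a relevant one on almost all cases. No density, overlap or impurity decrease condition is imposed on them.
- **Arbitrary shape.** The depth and the leaf probabilities are unrestricted. The prediction guarantee also covers sums of trees.
- **Speed.** The cost is $n(p+d)$ times a polynomial in $K$, the conditioning parameters and logarithms. For ensembles the polynomial also involves $1/\varepsilon$.
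- **Recovery.** For a single tree, the output is a tree with at most $K$ leaves, and its error is $p/n$ up to such a factor. Under Condition G this needs an additional non-collinearity condition on the regressors.

The reason is that the indicator of every node is a linear functional of the vector of slopes. The functional is unknown, but the algorithm can make progress on all linear functionals at once.

Several ingredients have precedents. The fitting is a form of $L^2$ boosting (Bühlmann, 2006), and multiplying an existing feature by a new split follows MARS (Friedman, 1991). Testing residuals against functions of the current fit is the idea behind multicalibration (Hébert-Johnson et al., 2018). Random projections were used to speed up multi-output trees by Joly et al. (2014) and Iosipoi and Vakhrushev (2022). In other models, hard problems are known to become easy under rank conditions (Mossel and Roch, 2005), random perturbations (Spielman and Teng, 2004) or observed intermediate labels (Wies et al., 2023). Here no intermediate labels are observed.

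Section 2 describes the algorithm and its cost. Section 3 states the guarantees and compares them with greedy splitting, and Section 4 concludes. The remaining proofs are in the Appendix.

## 2 Methodology

We observe independent copies of $(X,Z,Y)$, with regressors $X\in\mathbb R^p$ and splitting variables $Z\in\mathbb R^d$. The two may share coordinates, and $Z=X$ is allowed. Put $W=(1,X)$. The model is

$$Y=f(X,Z)+\xi,\qquad f(X,Z)=\langle\beta(Z),W\rangle,\qquad \beta(z)=\sum_{\ell=1}^K u_\ell(z)\beta_\ell. \tag{1}$$

Here $u_1,\dots,u_K$ are the leaf indicators of one or several binary trees with splits of the form $1\{z_j\le t\}$. We allow a misspecification $\zeta=\mathbb E[\xi\mid X,Z]$. The Euclidean norm is written $|\cdot|$ and the population $L^2$ norm is written $\|\cdot\|$.

### 2.1 Main structure of GLIDER

The inputs are $K$, the constants $L\ge1$ and $\rho\in(0,1)$ of Section 3.1, an accuracy $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. There is a *tree mode* and an *ensemble mode*. In tree mode we set

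$$\Lambda=\Big\lceil \frac{C_0KL\log(2pd/\varepsilon)}{\rho\delta^2}\Big\rceil,\qquad M=\Lambda^{C_1},\qquad m=\lceil M^{25}p/\varepsilon\rceil,\qquad\lambda=M^2,$$

where $C_0$ and $C_1$ are large absolute integers. In ensemble mode the fraction defining $\Lambda$ has an additional factor $1/\varepsilon$.

The data are read in fresh batches of $m$ cases, and $\hat{\mathbb E}$ denotes the average over the current batch. The first batch only defines the set $\mathcal S$ of candidate splits $1\{z_j\le t\}$, where $t$ is $-\infty$ or an observed value of $Z_j$.

The algorithm works in rounds. A round has a level $\alpha$ and uses the two ridge penalties

$$\kappa=\alpha/M,\qquad \kappa'=\alpha/M^5.$$

**Algorithm 1 (GLIDER).** Start with the one-leaf tree and $\alpha=1$, and repeat the following steps.

1. Fit the leaves of the current tree, giving $F_0$. In tree mode, return $F_0$ if $\alpha\le\varepsilon/M^2$.
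2. Construct features $\phi(Z)$ by boosting the slopes.
3. Regress the residuals on $\phi(Z)\otimes W$, giving $F_1$. In ensemble mode, return $F_1$.
4. Build a new tree from the slopes of $F_1$, and halve $\alpha$.

### 2.2 Models used in the leaves

Let $C_1,C_2,\dots$ be the current leaves; the context will distinguish them from constants. A leaf is *heavy* if it contains a fraction at least $M\alpha$ of a fresh batch, and *light* otherwise. In a heavy leaf, $\hat\theta_k$ minimizes

$$\hat{\mathbb E}\big[1_{C_k}(Y-\langle\theta,W\rangle)^2\big]+\kappa|\theta|^2.$$

In a light leaf, $\hat\theta_k=0$. We set $F_0=\sum_k1_{C_k}\langle\hat\theta_k,W\rangle$.

### 2.3 Boosting and truncating the slopes

Step 2 maintains a function $\gamma(z)\in\mathbb R^{p+1}$, initially zero. Its values lie in the span of the update directions chosen so far. The feature vector $\phi(z)$ consists of the indicators $1_{C_k}(z)$ and the coordinates of $\gamma(z)$ in an orthonormal basis of that span. Define

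$$\tau=\frac{|X|^2}{L^2p},\qquad V=(Y-F_0-\langle\gamma,W\rangle)W-\lambda\tau\gamma.$$

A *candidate* is a function $q=\langle c,\psi_s\rangle$ together with its coefficient vector $c$, where $s\in\mathcal S$ and $\psi_s=(s\phi,(1-s)\phi)$. Its empirical size and moment are given by

$$\hat S(q)^2=\hat{\mathbb E}q^2+\kappa'|c|^2,\qquad\hat\mu(q)=\hat{\mathbb E}[qV].$$

We make at most $M^5$ passes of the following form.

- Draw a fresh batch, and an $M^6\times(p+1)$ matrix $\Omega$ with independent $N(0,M^{-6})$ entries.
- Among the candidates with $\hat S(q)\le1$, find one whose score $|\Omega\hat\mu(q)|$ is at least half the largest score. If its score is at most $\sqrt\kappa$, stop.
- Otherwise replace $\gamma$ by $\gamma+q\,\hat\mu(q)/(8\lambda)$. Then set $\gamma(z)=0$ wherever $|\gamma(z)|>M^3$.

Since $\lambda$ is large, $\gamma$ is strongly shrunk and need not predict well. Its purpose is to supply features.

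Step 3 uses the final $\phi$. It runs a ridge regression of $Y-F_0$ on $\phi\otimes W$ with penalty $\kappa'$ on a fresh batch. Adding this fit to $F_0$ gives $F_1=\langle\hat\beta(Z),W\rangle$.

### 2.4 Rebuilding the tree

Step 4 draws a direction $\omega\in\mathbb R^{p+1}$. Under Condition R it is standard Gaussian. Under Condition G it is $\sqrt p$ times the unit vector of a uniformly chosen slope coordinate. With $U$ uniform on $[0,1]$, each case of a fresh batch receives the label

$$\big\lfloor\Lambda^4\langle\omega,\hat\beta(Z)\rangle+U\big\rfloor.$$

Let $\eta=\alpha/\sqrt M$. A label is *frequent* if more than $2\eta m$ cases carry it. A split *respects* a frequent label if one of its two sides contains at most $\eta m$ cases with that label. The other side is then the main side of the label. These counts always refer to the whole batch.

We place all frequent labels at the root. In a node with several labels, we choose a split in $\mathcal S$ that respects all of them and for which both sides occur as main sides. Each label moves to its main side. A node with one label becomes a leaf. The algorithm aborts if the number of frequent labels is not between $1$ and $K$, or if a required split does not exist.

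### 2.5 Time complexity

We count arithmetic operations, comparisons, roundings and random draws at unit cost.

**Proposition 1.** *If $|X|^2\le L^2p$, then GLIDER reads at most $M^{31}p/\varepsilon$ cases and can be run in at most $M^{22}m(p+d)$ operations.*

*Proof.* There are at most $\Lambda$ rounds, each using at most $M^5+3$ batches. This gives the first claim.

Consider one pass. The dimension $D$ of $\psi_s$ is $O(M^5)$. Evaluating $\gamma$ at a case, by replaying the updates, costs $O(M^{10})$. Computing $\Omega V$ then costs $O(M^6p)$. For each splitting variable we sort the cases and sweep over the thresholds, updating $\hat{\mathbb E}[\psi_s\psi_s^\top]$ and $\hat{\mathbb E}[\psi_s(\Omega V)^\top]$. The sizes of these matrices do not involve $p$. Maximizing the score for one split is a $D\times D$ generalized eigenvalue problem. It can be formed and solved within a factor $2$, by repeated squaring, in $O(M^{16})$ operations. A pass thus costs $O(M^{16}m(p+d))$.

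In each ridge regression, the squared norm of the feature vector is at most $m$ times the penalty. For such problems, stochastic dual coordinate ascent reaches expected suboptimality $e^{-t}$ times the largest squared response after $O(m(t+\log m))$ iterations (Shalev-Shwartz and Zhang, 2013). Each iteration is linear in the dimension, which is $O(M^5p)$. We take $t=4\Lambda^2$.

Step 4 needs at most $K$ sweeps with $K$ counters. Adding these costs proves the second claim. ∎

## 3 Theoretical results

### 3.1 Conditions

Write $\|T\|_{\psi_2}=\inf\{a>0:\mathbb E e^{T^2/a^2}\le2\}$. We always assume the following.

- **Condition 1.** We have $|X|^2\le L^2p$ almost surely, $\|\langle v,X\rangle\|_{\psi_2}\le L$ for all unit vectors $v$, and $\|\xi\|_{\psi_2}\le L$.

This concerns only the marginal laws of $X$ and $\xi$. It implies that the largest eigenvalue of $\mathbb E XX^\top$ is at most $L^2$. We also need one of the next two conditions.

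- **Condition R (rank).** The matrix $\mathbb E[WW^\top\mid Z]$ equals a constant matrix $\Sigma\succeq L^{-2}I$. Moreover $|\beta_\ell|\le L$, and $|\sum_\ell c_\ell\beta_\ell|\ge\rho|c|$ for all $c\in\mathbb R^K$.
- **Condition G (generic slopes).** We have $\beta_\ell=b_\ell+\rho g_\ell$ with $|b_\ell|\le L$. The $g_\ell$ are independent, with zero intercept and $N(0,I_p/p)$ slopes. The trees, the $b_\ell$ and the law of $(X,Z)$ are fixed before the $g_\ell$ are drawn. Moreover $P(|X|^2<p/L^2)\le e^{-\sqrt p}$.

Condition R is deterministic, and its moment requirement holds for example when nondegenerate regressors are assigned at random in an experiment. Condition G does not restrict how $Z$ depends on $X$. Its last requirement is automatic for $X\in\{-1,1\}^p$. Under Condition G, all probabilities include the draw of the $g_\ell$.

Some condition on the slopes is to be expected. If they all vanish, then (1) is an ordinary regression tree under an arbitrary distribution.

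### 3.2 Prediction of ensembles

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $f$ be a sum of linear model trees with $K$ leaves in total, and put*

$$Q=\Big(\frac{2KL\log(2pd)}{\rho\delta\varepsilon}\Big)^C.$$

*Assume Condition 1. Assume also either Condition R, or Condition G and $p\ge Q$. If $n\ge Qp$ and $\|\zeta\|^2\le1/Q$, then GLIDER in ensemble mode uses at most $Qn(p+d)$ operations, and with probability at least $1-\delta$ its output satisfies $\|\hat f-f\|^2\le\varepsilon$.*

The output in this mode need not be a tree. Under Condition G, the coordinates of $Z$ may be any $d$ tests computed from $X$ and from further variables.

The proof starts from the existence of a *decoder* $a_u$ for every node, which we identify with its indicator $u$. On every box $A$ that is not too rare, is defined by not too many splits, and lies in one leaf of each tree,

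$$\mathbb E[\langle a_u,W\rangle f\mid A]\approx u\,\mathbb E[\tau\mid A].$$

The algorithm never computes $a_u$. Nevertheless, $h_u=\lambda\langle a_u,\gamma\rangle$ is a linear combination of its features. If $u'=su$ is a child of $u$, then $sh_u-h_{u'}$ is a candidate. At termination this candidate is nearly orthogonal to $u'-h_{u'}$. This forces the error at the child to be at most the error at the parent plus a small term. Errors therefore add along a path rather than multiply, which is why the depth is unrestricted.

### 3.3 Recovery of a single tree

To read a tree from the fitted slopes, they must be identifiable within nodes. Condition R already ensures this. Under Condition G we add an analog of the local eigenvalue condition of Raymaekers et al. (2023).

- **Condition 2.** For every set $I$ of at most $\sqrt p$ splitting variables there is a set $J$ of at most $|I|$ regressors such that, almost surely, all eigenvalues of $\operatorname{Cov}(X_{J^c}\mid Z_I,X_J)$ are at least $L^{-2}$.

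This holds for any law of $Z$ if $\operatorname{Cov}(X\mid Z)\succeq L^{-2}I$. It also holds when $Z=(X,Z^\circ)$ and $X=X^\circ+E$. Here $(X^\circ,Z^\circ)$ is arbitrary, and $E$ is independent of it and has independent coordinates of variance at least $L^{-2}$.

We call a tree with leaves $C_k$ *$\alpha$-accurate* if there is a map $k\mapsto\ell(k)$ such that

$$\sum_kP\big(Z\in C_k,\ u_{\ell(k)}(Z)=0\big)\le\alpha.$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $f$ be a single linear model tree with $K$ leaves, and put*

$$Q=\Big(\frac{2KL\log(2pd/\varepsilon)}{\rho\delta}\Big)^C.$$

*Assume Condition 1. Assume also either Condition R, or Conditions G and 2 and $p\ge Q$. If $n\ge Qp/\varepsilon$ and $\|\zeta\|^2\le\varepsilon/Q$, then GLIDER in tree mode uses at most $Qn(p+d)$ operations. With probability at least $1-\delta$ it returns an $\varepsilon$-accurate linear model tree $\hat f$ with at most $K$ leaves, and*

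$$\|\hat f-f\|^2\le\varepsilon.$$

**Remark 4.** In Theorem 3 the accuracy enters $Q$ only through its logarithm. The attainable error is therefore $p/n+\|\zeta\|^2$, up to a polynomial in $K$, $L$, $1/\rho$, $1/\delta$ and logarithms. The order $p/n$ is that of a single linear regression. The requirement $p\ge Q$ holds for large $p$ when $K$, $L$, $1/\rho$, $1/\delta$ and $\log(d/\varepsilon)$ are all at most $p^c$, for a small absolute $c>0$.

### 3.4 Comparison with greedy splitting

Our conditions do not make greedy splitting work. Consider the *population greedy tree*, which knows the distribution of the data. It fits a full least squares regression on $W$ in both children of every possible split, and it chooses the split with the largest reduction in risk. Wang et al. (2026) give a separation between greedy and lookahead trees at a fixed depth. The following separation concerns size.

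**Proposition 5.** *For every power of two $K\ge4$ there is a noiseless linear model tree with $K$ leaves that satisfies Conditions 1 and R with $L=2$, $\rho=1/(8K)$ and $p,d\le2K$, such that every pruning of the population greedy tree with squared error at most $3/8$ has at least $2^{K-2}$ leaves.*

By Theorem 3, GLIDER reaches this error with at most $K$ leaves, in time polynomial in $K$.

## 4 Conclusion

Linear leaves are usually regarded as a computational burden. Under our conditions they make the tree easier to find, because the slopes carry information about every internal node. This gives polynomial dependence on the number of leaves for every law of the splitting variables. Up to logarithms, the dependence on the size of the data is linear, as it is for CART and PILOT.

The results are theoretical. The exponent $C$ is large, we have not optimized it, and we report no experiments. Two questions remain open. One is whether Condition G suffices with only a few regressors. The other is whether a small tree can be recovered without Condition 2.

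# APPENDIX

## A Preliminary results

### A.1 Notation and standard inequalities

We write $a\lesssim b$ if $a\le\Lambda^cb$ for an absolute constant $c$ that does not depend on the constants $C_0$ and $C_1$. Only finitely many such $c$ occur. The constants are chosen in the following order.

1. Choose $C_1$ so that every such factor $\Lambda^c$ is at most $M^{1/4}$.
2. Choose $C_0$ large. In particular, $\Lambda$ then exceeds the absolute constants below, and $(Mpd/\varepsilon)^{100}\le e^\Lambda$.
3. Choose the exponent $C$ in the theorems so that $Q\ge M^{40}$, and $Q\ge M^{40}/\varepsilon$ in Theorem 2.

Both theorems then have $n\ge M^{40}p/\varepsilon$ and $\|\zeta\|^2\le\varepsilon M^{-40}$, and under Condition G they have $p\ge M^{40}$. Their claims about the running time follow from Proposition 1. In every round, $\alpha\ge\varepsilon/(2M^2)$.

A quantity is *negligible* if it is at most $e^{c\Lambda-\Lambda^2/2}$ for an absolute $c$. Negligible quantities remain negligible when multiplied by $e^\Lambda$, and they are much smaller than $\kappa'$. By Markov's inequality, the optimization errors in Proposition 1 are negligible except with negligible probability. We therefore treat the ridge solutions as exact.

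If $\|T\|_{\psi_2}\le\nu\le e^\Lambda$ and $|q|\le e^\Lambda$, then splitting at $|T|=\Lambda\nu$ gives

$$\mathbb E[q^2T^2]\le\Lambda^2\nu^2\,\mathbb E q^2+\text{negligible}. \tag{2}$$

Condition 1 gives $\tau\le1$. It also gives, for every fixed matrix $H$,

$$\big\|\,|HW|\,\big\|_{\psi_2}\lesssim\|H\|_F. \tag{3}$$

To see this, write $|HW|^2/\|H\|_F^2$ as a convex combination of variables $\langle v,W\rangle^2$ with $|v|=1$, and use convexity of the exponential.

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 1.6.2). Let $T$ be a sum of independent centered $d_1\times d_2$ matrices of operator norm at most $b$, and let $\mathbb E TT^\top$ and $\mathbb E T^\top T$ have operator norm at most $v$. Then

$$P(\|T\|_{op}\ge t)\le(d_1+d_2)\exp\Big(\frac{-t^2/2}{v+bt/3}\Big).$$

We also use three Gaussian inequalities (Vershynin, 2018, Chapters 4–6). Let $x$ be a standard Gaussian vector, $H$ a fixed matrix and $t\ge1$. For an absolute constant $c$, each of

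$$|Hx|\le\|H\|_F+c\|H\|_{op}\sqrt t,\qquad |x^\top Hx-\operatorname{tr}H|\le c\big(\|H\|_F\sqrt t+\|H\|_{op}t\big) \tag{4}$$

holds with probability at least $1-2e^{-t}$. With the same probability, the singular values of a standard Gaussian $k\times D$ matrix with $k\ge D$ lie within $c(\sqrt D+\sqrt t)$ of $\sqrt k$.

### A.2 Estimates from one batch

**Lemma 6.** *Let $\psi\in\mathbb R^D$ and $T\in\mathbb R^{D'}$ be functions of one case, fixed before the batch is drawn, with $D,D'\le e^\Lambda$. Suppose $a>0$, $|\psi|^2\le am/M$ and $\|\,|T|\,\|_{\psi_2}\le\nu$. Put $G=\mathbb E\psi\psi^\top+aI$ and $\hat G=\hat{\mathbb E}\psi\psi^\top+aI$. Except with negligible probability,*

$$G/2\preceq\hat G\preceq2G,\qquad \big\|G^{-1/2}(\hat{\mathbb E}-\mathbb E)[\psi T^\top]\big\|_F^2\lesssim\nu^2D/m. \tag{5}$$

*Suppose further that $\psi$ and $y_0$ are functions of $(X,Z)$. Let $\hat\theta=\hat G^{-1}\hat{\mathbb E}[\psi(y_0+\xi)]$ and $\theta^\circ=G^{-1}\mathbb E[\psi y_0]$. If (5) holds for $T=y_0+\xi-\langle\theta^\circ,\psi\rangle$, then*

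$$|G^{1/2}(\hat\theta-\theta^\circ)|^2\lesssim\|\zeta\|^2+\nu^2D/m. \tag{6}$$

*Proof.* The $m$ matrices $G^{-1/2}\psi\psi^\top G^{-1/2}/m$ have norm at most $1/M$, and their total variance is at most $1/M$. By Bernstein's inequality, their sum deviates from its mean by more than $1/2$ with probability at most $2De^{-M/12}$. This proves the first claim.

For the second claim, set $T$ to zero where $|T|>\Lambda\nu$. This changes the batch with negligible probability, and it changes the expectation by a negligible multiple of $\nu$. The truncated matrix $G^{-1/2}\psi T^\top$ has Frobenius norm at most $\Lambda\nu\sqrt{m/M}$ and expected squared Frobenius norm at most $\Lambda^2\nu^2D$. Regard it as a column vector and apply Bernstein's inequality.

Finally, $\mathbb E[\psi(y_0-\langle\theta^\circ,\psi\rangle)]=a\theta^\circ$. Hence

$$\hat G(\hat\theta-\theta^\circ)=(\hat{\mathbb E}-\mathbb E)[\psi T]+\mathbb E[\psi\zeta].$$

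Since $|G^{-1/2}\mathbb E[\psi\zeta]|\le\|\zeta\|$, the bound (6) follows from (5). ∎

Lemma 6 will be applied at most $e^\Lambda$ times, each time conditionally on the past. We do not mention its exceptional events again until the final union bounds.

### A.3 Existence of decoders

Put $N=2M^5$. A *box* is an intersection of at most $N$ events $\{s(Z)=0\}$ or $\{s(Z)=1\}$ with $s\in\mathcal S$. It is *regular* if its probability is at least $e^{-2N}$. There are at most $e^{\Lambda N}$ boxes.

For a regular box $A$, write

$$\Sigma_A=\mathbb E[WW^\top\mid A],\qquad\tau_A=\mathbb E[\tau\mid A].$$

Let $\mathcal U(A)$ be the span of the eigenvectors of $\Sigma_A$ with eigenvalue below $L^{-2}$.

**Lemma 7.** *Every regular box satisfies*

$$\|\Sigma_A\|_{op}\lesssim N,\qquad\|\Sigma_A\|_F^2\lesssim p+N^2,\qquad\tau_A\ge1/(2L^4).$$

*Proof.* Let $H$ be the projection on the $r$ leading eigenvectors of $\Sigma_A$. A $1/2$-net of the unit sphere in its range has at most $5^r$ points. Hence

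$$P\big(|HW|^2>cL^2(r+t)\big)\le e^{-t}$$

for an absolute $c$. Given $A$, this probability is at most $\min(1,e^{2N-t})$. Integrating over $t$ shows that the $r$ leading eigenvalues have sum $\lesssim r+N$. The $r$-th eigenvalue is therefore $\lesssim1+N/r$, which gives the first two claims.

Under Condition R we have $\tau_A\ge L^{-4}$. Under Condition G the last claim follows from $P(|X|^2<p/L^2\mid A)\le e^{2N-\sqrt p}\le1/2$. ∎

**Lemma 8.** *Except with negligible probability, $|\beta_\ell|\lesssim1$ for all $\ell$, and there are vectors $a_1,\dots,a_K$ such that for all regular boxes $A,A'$ and all $\ell,\ell'$:*

*(a) $|a_\ell^\top\Sigma_A\beta_{\ell'}-\tau_A1\{\ell=\ell'\}|\le1/M$;*

*(b) $|a_\ell|\lesssim1$ and $|\Sigma_Aa_\ell|\lesssim1$;*

*(c) if $\dim\mathcal U(A')\le K$, then $|a_\ell^\top\Sigma_Av|\le|\Sigma_A^{1/2}v|/M$ for all $v\in\mathcal U(A')$.*

*Proof.* Under Condition R, we have $\Sigma_A=\Sigma$, the number $\tau_A=\bar\tau$ does not depend on $A$, and $\mathcal U(A')=\{0\}$. Let $B$ have columns $\beta_\ell$. The columns of $\bar\tau\,\Sigma^{-1}B(B^\top B)^{-1}$ satisfy (a) with zero error. They also satisfy $|a_\ell|\le L^2/\rho$ and $|\Sigma a_\ell|\le1/\rho$.

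Under Condition G, take $a_\ell=g_\ell/(\rho L^2)$. The family of boxes is independent of the $g_\ell$. We apply (4) with $t=3\Lambda N$, which permits a union bound over all pairs of boxes and all pairs of leaves. It gives $|g_\ell|\le2$.

The expectation of $a_\ell^\top\Sigma_A\beta_{\ell'}$ is $\tau_A1\{\ell=\ell'\}$. By Lemma 7, the linear term satisfies $|g_\ell^\top\Sigma_Ab_{\ell'}|\lesssim N\sqrt{t/p}$. The term $g_\ell^\top\Sigma_Ag_{\ell'}$ is a quadratic form in the concatenated Gaussian vectors, and its deviation from its mean is

$$\lesssim\frac{\sqrt{(p+N^2)t}+Nt}{p}.$$

Both bounds are $\lesssim N^{3/2}/\sqrt p\lesssim M^{-12}$, which proves (a). Likewise

$$|\Sigma_Ag_\ell|\lesssim\frac{\sqrt{p+N^2}+N\sqrt t}{\sqrt p}\lesssim1,$$

which proves (b).

For (c), let $H$ be the projection on $\Sigma_A^{1/2}\mathcal U(A')$. Then $|g_\ell^\top\Sigma_Av|\le|H\Sigma_A^{1/2}g_\ell|\,|\Sigma_A^{1/2}v|$, and

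$$|H\Sigma_A^{1/2}g_\ell|\lesssim\sqrt{N(K+t)/p}\lesssim M^{-15}.\qquad∎$$

From now on we work on the event of Lemma 8. The lemma holds for all regular boxes simultaneously, so it applies to boxes that the algorithm selects using the responses.

### A.4 Rounding the true thresholds

Replace each true threshold $t$ on $Z_j$ by the largest candidate threshold $t'\le t$. By exchangeability of the first batch and a new case, $P(t'<Z_j\le t)$ has expectation at most $1/(m+1)$. With probability at least $1-1/\Lambda$, the rounded and original trees therefore disagree on a set of probability at most $\Lambda K/m$. By (2), their regression functions then have squared distance $\lesssim1/m$.

We now let $f$ denote the rounded model and absorb the difference into $\xi$. All true splits then belong to $\mathcal S$, and $\|\xi\|_{\psi_2}\lesssim1$. In every round,

$$\|\zeta\|^2+M^{16}p/m\lesssim\kappa/M. \tag{7}$$

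It suffices to prove both theorems for the rounded model, with error $\varepsilon/4$ in place of $\varepsilon$.

## B Analysis of one round and proof of Theorem 2

The single round of ensemble mode is always called *valid*. A round of tree mode is valid if its current tree is $\alpha$-accurate and has at most $K$ leaves. Throughout this section we consider a valid round.

### B.1 The leaf fits

**Lemma 9.** *There are functions $\hat u_\ell$, each a sum of some of the indicators $1_{C_k}$, and vectors $e_k\in\mathcal U(C_k)$ and $e_k'$, such that*

$$f-F_0=\sum_\ell(u_\ell-\hat u_\ell)\langle\beta_\ell,W\rangle-\sum_{k\ \mathrm{heavy}}1_{C_k}\langle e_k+e_k',W\rangle \tag{8}$$

*and*

$$\|u_\ell-\hat u_\ell\|^2\lesssim M\alpha,\qquad\|1_{C_k}\langle e_k,W\rangle\|^2\lesssim\alpha,\qquad\|1_{C_k}\langle e_k',W\rangle\|^2\lesssim\kappa.$$

*Moreover $|\hat\theta_k|^2\lesssim M$ and $\|f-F_0\|^2\lesssim M\alpha$. Every heavy leaf is a regular box with $\dim\mathcal U(C_k)\le K$.*

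*Proof.* In ensemble mode we have $\alpha=1$ and the only leaf is light, so we take $\hat u_\ell=0$.

In tree mode, apply Lemma 6 with $\psi=1_{C_k}$ and $a=\kappa$. It shows that heavy leaves have probability at least $M\alpha/3$, and light leaves at most $3M\alpha$. In particular, heavy leaves are regular. Let $\hat u_\ell$ be the sum of $1_{C_k}$ over the heavy leaves with $\ell(k)=\ell$. Then $\|u_\ell-\hat u_\ell\|^2\le\alpha+3KM\alpha$.

Fix a heavy leaf and abbreviate $\bar\beta=\beta_{\ell(k)}$. The leaf involves at most $K-1$ splitting variables. Under Condition 2 we thus have $v^\top\Sigma_{C_k}v\ge L^{-2}|v|^2$ on a subspace of codimension at most $K$, and under Condition R this holds for all $v$. Hence $\dim\mathcal U(C_k)\le K$.

Put

$$G=\mathbb E[1_{C_k}WW^\top]+\kappa I,\qquad r=1_{C_k}(f-\langle\bar\beta,W\rangle).$$

The function $r$ vanishes outside a set of probability at most $\alpha$. By (2) and the Cauchy–Schwarz inequality, $\|r\|^2\lesssim\alpha$ and $|\mathbb E[rW]|\lesssim\alpha$. The population ridge coefficient is

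$$\theta^\circ=\bar\beta+w-\kappa G^{-1}\bar\beta,\qquad w=G^{-1}\mathbb E[rW].$$

Here $|G^{1/2}w|^2\le\|r\|^2\lesssim\alpha$ and $|\kappa G^{-1/2}\bar\beta|^2\lesssim\kappa$. In particular $|\theta^\circ|^2\lesssim M$.

Let $e_k$ be the projection of $w$ on $\mathcal U(C_k)$. This subspace is invariant under $G$, so $|G^{1/2}e_k|^2\lesssim\alpha$. On its orthogonal complement, the eigenvalues of $G$ are at least $P(C_k)/L^2$. Therefore

$$|G^{1/2}(w-e_k)|^2\le\frac{L^2|\mathbb E[rW]|^2}{P(C_k)}\lesssim\frac{\alpha^2}{M\alpha}=\kappa.$$

Now apply (6) with $\psi=1_{C_k}W$, $y_0=f$ and $\nu^2\lesssim M$. Together with (7), it gives $|G^{1/2}(\hat\theta_k-\theta^\circ)|^2\lesssim\kappa$. Hence $|\hat\theta_k|^2\lesssim M$, and $e_k'=\hat\theta_k-\bar\beta-e_k$ satisfies the stated bound. This proves (8). The bound on $\|f-F_0\|$ follows from (8) and (2). ∎

### B.2 Termination of the boosting

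At any time during Step 2, consider the partition generated by the true splits, the splits of the current tree, and the splits selected so far in this round. We call its cells *atoms*. At most $N$ splits are involved, so every atom is a box. The atoms that are not regular have total probability at most $2^Ne^{-2N}$, which is negligible. The functions $u_\ell$, $\hat u_\ell$, $\gamma$ and $\phi$ are constant on atoms.

Define the population quantities

$$S(q)^2=\mathbb E q^2+\kappa'|c|^2,\qquad V_0=V-\xi W,\qquad\mu(q)=\mathbb E[qV_0],$$

and the objective

$$\Phi(\gamma)=\|f-F_0-\langle\gamma,W\rangle\|^2+\lambda\,\mathbb E[\tau|\gamma|^2].$$

**Lemma 10.** *Except with negligible probability, Step 2 meets its stopping rule in fewer than $M^5$ passes. At that time $\mathbb E[\tau|\gamma|^2]\lesssim\kappa$, and every candidate satisfies $|\mu(q)|\lesssim\sqrt\kappa\,S(q)$.*

*Proof.* At the start of a pass, $|\gamma|\le M^3$ and $\gamma$ takes its values in a fixed subspace of dimension at most $M^5$. By (3), $\|\,|V|\,\|_{\psi_2}^2\lesssim M^{11}p$. Also $|\psi_s|^2\le2M^6\le\kappa'm/M$.

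Apply Lemma 6 to each $\psi_s$, with $a=\kappa'$ and $T=V$. By (2) we have $|\mathbb E[q\zeta W]|\lesssim\|\zeta\|S(q)$. Together with (7), this gives for all candidates

$$S(q)^2/2\le\hat S(q)^2\le2S(q)^2,\qquad|\hat\mu(q)-\mu(q)|\lesssim\sqrt{\kappa/M}\,S(q). \tag{9}$$

For fixed $s$, the vectors $\hat\mu(q)$ lie in a subspace of dimension $O(M^5)$ that is independent of $\Omega$. The Gaussian singular value bound and a union bound over $s$ give, except with negligible probability,

$$|\hat\mu(q)|/2\le|\Omega\hat\mu(q)|\le2|\hat\mu(q)|\quad\text{for all candidates}. \tag{10}$$

If the pass stops, the bound on $\mu(q)$ follows from (9) and (10).

Otherwise let $q$ be the selected candidate and $v=\hat\mu(q)$. Then $|v|\ge\sqrt\kappa/2$, $S(q)^2\le2$ and $|v-\mu(q)|\le|v|/2$. By (2), $\mathbb E[q^2\langle v,W\rangle^2]\le\lambda|v|^2$. For $t>0$ we obtain

$$
\begin{aligned}
\Phi(\gamma+tqv)&=\Phi(\gamma)-2t\langle v,\mu(q)\rangle+t^2\,\mathbb E\big[q^2(\langle v,W\rangle^2+\lambda\tau|v|^2)\big]\\
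&\le\Phi(\gamma)-t|v|^2+4\lambda t^2|v|^2.
\end{aligned}
$$

With $t=1/(8\lambda)$, the objective decreases by at least $|v|^2/(16\lambda)\ge\alpha/(64M^3)$.

Next consider the truncation. On a regular atom $A$ where $|\gamma|>M^3$, the conditional objective before truncation is at least $\lambda\tau_AM^6\ge M^8/(2L^4)$. After truncation it is

$$\mathbb E[(f-F_0)^2\mid A]\lesssim M\|\Sigma_A\|_{op}\lesssim M^6,$$

by Lemmas 7 and 9. So the truncation lowers the objective on such atoms. On the atoms that are not regular, it raises the objective by a negligible amount at most.

Every pass that does not stop therefore lowers $\Phi$ by at least $\alpha/(100M^3)$. Since $\Phi\ge0$ and $\Phi(0)\lesssim M\alpha$, the number of passes is $\lesssim M^4$. Finally, $\mathbb E[\tau|\gamma|^2]\le\Phi(0)/\lambda\lesssim\kappa$. ∎

### B.3 The features approximate every node

This is the central step. From here on, $\gamma$, $\phi$ and the atoms are those at the end of Step 2.

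**Lemma 11.** *For every node of every true tree, with indicator $u$, there is a function $h_u=\langle c_u,\phi\rangle$ with $|c_u|^2\lesssim M^4$ and $\|u-h_u\|^2\lesssim\kappa$.*

*Proof.* For a root take $h_u=1=\sum_k1_{C_k}$. For any other node, let $a_u$ and $\hat u$ be the sums of $a_\ell$ and of $\hat u_\ell$ over the leaves of the subtree at $u$, and put

$$h_u=\hat u+\lambda\langle a_u,\gamma\rangle.$$

The bound on $c_u$ follows from Lemma 8(b).

For a node that is not a root, define a function $R_u$, constant on each atom $A$, by

$$\mathbb E[\langle a_u,V_0\rangle\mid A]=\tau_A(u-h_u)+R_u. \tag{11}$$

Let $A\subseteq C_k$ be a regular atom, and put $e_k=e_k'=0$ if $C_k$ is light. By (8), the left side of (11) equals

$$\sum_\ell(u_\ell-\hat u_\ell)\,a_u^\top\Sigma_A\beta_\ell-a_u^\top\Sigma_A(e_k+e_k'+\gamma)-\lambda\tau_A\langle a_u,\gamma\rangle.$$

By Lemma 8(a), the sum has main term $\tau_A(u-\hat u)$. This combines with the last term to give $\tau_A(u-h_u)$. We bound the term with $e_k$ by Lemma 8(c), and the terms with $e_k'$ and $\gamma$ by Lemma 8(b). On $A$ this yields

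$$|R_u|\lesssim\frac1M\sum_\ell|u_\ell-\hat u_\ell|+\frac1M|\Sigma_A^{1/2}e_k|+|\Sigma_A^{1/2}e_k'|+|\gamma|.$$

Square this bound and average over the regular atoms. By Lemma 9, the first three terms contribute $\lesssim\kappa$. So does the fourth, by Lemma 10 and the bound $\tau_A\ge1/(2L^4)$. The other atoms contribute a negligible amount, because $|R_u|\le e^\Lambda$ everywhere. Hence $\|R_u\|^2\lesssim\kappa$.

Write $\langle q,h\rangle_\tau=\mathbb E[\tau qh]$, with norm $\|\cdot\|_\tau$. For every candidate $q$ that is constant on atoms, (11) and Lemma 10 give

$$|\langle q,u-h_u\rangle_\tau|\le|a_u|\,|\mu(q)|+\|q\|\,\|R_u\|\lesssim\sqrt\kappa\,S(q). \tag{12}$$

Moreover, by Lemma 7, every function $h$ that is constant on atoms and bounded by $e^\Lambda$ satisfies

$$\|h\|\lesssim\|h\|_\tau+\sqrt\kappa. \tag{13}$$

Let $\Delta_u=\|u-h_u\|_\tau$, which is zero at a root. Consider a child $u'=su$, where $s$ is a true split or its complement. The function

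$$q=sh_u-h_{u'}=(u'-h_{u'})-s(u-h_u)$$

is a candidate and is constant on atoms. Its coefficients satisfy $\kappa'|c|^2\lesssim\kappa'M^4=\kappa$. By (13), $S(q)\lesssim\Delta_u+\Delta_{u'}+\sqrt\kappa$. On the other hand, the Cauchy–Schwarz inequality gives

$$\langle q,u'-h_{u'}\rangle_\tau\ge\Delta_{u'}^2-\Delta_u\Delta_{u'}.$$

Applying (12) to the node $u'$, we find

$$\Delta_{u'}(\Delta_{u'}-\Delta_u)\le\sigma(\Delta_u+\Delta_{u'}+\sigma)$$

for a number $\sigma$ with $\sqrt\kappa\le\sigma\lesssim\sqrt\kappa$ that does not depend on the node. If $\Delta_{u'}>\max(\Delta_u,\sigma)$, then the right side is at most $3\sigma\Delta_{u'}$. In all cases it follows that

$$\Delta_{u'}\le\Delta_u+3\sigma.$$

A path has fewer than $K$ edges, so $\Delta_u\le3K\sigma$ for every node. Now (13) completes the proof. ∎

### B.4 Proof of Theorem 2

**Lemma 12.** *The output of Step 3 satisfies $\|F_1-f\|^2\lesssim\kappa$.*

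*Proof.* Let $\psi=\phi\otimes W$. The function $\sum_\ell h_{u_\ell}\langle\beta_\ell,W\rangle-F_0$ is linear in $\psi$, with squared coefficient norm $\lesssim M^4$. By Lemma 11 and (2), its squared distance to $f-F_0$ is $\lesssim\kappa$. The population ridge coefficient $\theta^\circ$ therefore satisfies

$$\|f-F_0-\langle\theta^\circ,\psi\rangle\|^2+\kappa'|\theta^\circ|^2\lesssim\kappa.$$

In particular $|\theta^\circ|\lesssim M^2$. Since $|\phi|\le2M^3$, inequality (3) shows that $Y-F_0-\langle\theta^\circ,\psi\rangle$ has $\psi_2$ norm $\lesssim M^5$. The dimension of $\psi$ is $\lesssim M^5p$, and $|\psi|^2\le\kappa'm/M$. By (6) and (7), the squared estimation error is $\lesssim\|\zeta\|^2+M^{15}p/m\lesssim\kappa$. ∎

In ensemble mode we have $\kappa=1/M$ and $1/\varepsilon\le\Lambda$. Lemma 12 thus gives $\|F_1-f\|^2\le M^{-3/4}\le\varepsilon/4$. The total failure probability is at most $1/\Lambda$ plus a negligible amount, which is less than $\delta$. This proves Theorem 2. ∎

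## C Proof of Theorem 3

**Lemma 13.** *In tree mode, the probability that a given round is valid but its Step 4 fails to produce an $\alpha/2$-accurate tree with at most $K$ leaves is at most $5/\Lambda$.*

*Proof.* **The slopes are accurate.** The functions $\hat\beta$ and $\beta$ are constant on atoms, so they depend on a set $I$ of at most $N$ splitting variables. Under Condition G we have $N\le\sqrt p$. Let $J$ be the set given by Condition 2, and let $\Pi$ be the projection on the slope coordinates outside $J$. Under Condition R let $\Pi$ be the identity. Conditioning on $(Z_I,X_J)$ in the first case and on $Z$ in the second, Lemma 12 gives

$$\mathbb E|\Pi(\hat\beta(Z)-\beta(Z))|^2\le L^2\|F_1-f\|^2\lesssim\kappa.$$

**The labels are accurate.** Put $x_\ell=\Lambda^4\langle\omega,\beta_\ell\rangle+U$. Each of the following statements fails with probability at most $1/\Lambda$.

1. We have $\Pi\omega=\omega$. Under Condition G the failure probability is at most $N/p$, and under Condition R it is zero.
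2. We have $|x_\ell-x_{\ell'}|>1$ for all $\ell\ne\ell'$. Indeed, $\langle\omega,\beta_\ell-\beta_{\ell'}\rangle$ is Gaussian with standard deviation at least $\rho$. Under Condition R the randomness comes from $\omega$. Under Condition G it comes from the $g_\ell$, for each fixed $\omega$. This event depends only on $\omega$ and the coefficients, so we bound its failure probability unconditionally, by $K^2\Lambda^{-4}/\rho$.
3. Every $x_\ell$ has distance at least $\Lambda^{-2}$ from the integers. The failure probability over $U$ is at most $2K\Lambda^{-2}$.
4. On the fresh batch, $\hat{\mathbb E}\langle\Pi\omega,\hat\beta-\beta\rangle^2\le\Lambda\,\mathbb E|\Pi(\hat\beta-\beta)|^2$. This is Markov's inequality, since $\omega$ is independent of the past and $\mathbb E\omega\omega^\top\preceq I$.

Assume all four statements. The integers $\lfloor x_\ell\rfloor$ are distinct, and we call them the true labels. A case receives a label other than that of its true leaf only if $|\langle\omega,\hat\beta-\beta\rangle|\ge\Lambda^{-6}$. The fraction of such cases is $\lesssim\kappa$, and hence at most $\eta$.

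**The construction succeeds.** Every frequent label is a true label, so there are at most $K$ of them. There is at least one, because $(2K+1)\eta<1$.

Consider any set of at least two frequent labels. In the true tree, take the split at the lowest common ancestor of the corresponding leaves. It belongs to $\mathcal S$. Each of these leaves lies entirely on one side of it, and both sides occur. A case that carries one of these labels and lies on the opposite side is mislabeled, and there are at most $\eta m$ mislabeled cases. So this split has the required properties. Whichever admissible splits the algorithm chooses, it therefore never aborts, and it ends with one leaf per frequent label.

**The new tree is accurate.** Assign each new leaf to the true leaf with the same label. A case of the batch can reach a leaf assigned to a wrong true leaf in only three ways:

- It is mislabeled. This concerns a fraction at most $\eta$.
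- It carries its true label, and that label is not frequent. This concerns a fraction at most $2K\eta$.
- It carries a frequent label and lies off the main side at some split on the path of that label. This concerns a fraction at most $K^2\eta$.

The empirical error is thus at most $4K^2\eta\le\alpha/4$.

The number of trees over $\mathcal S$ with at most $K$ leaves, together with an assignment of their leaves, has logarithm $\lesssim1$. By Chernoff's inequality, one with population error above $\alpha/2$ has empirical error at most $\alpha/4$ with probability at most $e^{-m\alpha/16}$. Since $m\alpha\ge M^{22}$, the union of these events has negligible probability. ∎

*Proof of Theorem 3.* The one-leaf tree is $1$-accurate, so the first round is valid. By Lemma 13 and Section A.4, all rounds are valid and all the preceding bounds hold, except with probability at most

$$\frac{6\,\big(2+\log_2(M^2/\varepsilon)\big)}{\Lambda}.$$

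We have $\log(1/\varepsilon)/\Lambda\le\delta/C_0$ and $(\log\Lambda)/\Lambda\le\Lambda^{-1/2}\le2\delta/\sqrt{C_0}$. So this probability is at most $\delta$ when $C_0$ is large enough.

In the last round $\alpha\le\varepsilon/M^2$. The returned tree has at most $K$ leaves and is $\alpha$-accurate. By Lemma 9, $\|F_0-f\|^2\lesssim M\alpha\le\varepsilon/M$, so this error is at most $\varepsilon/4$. Section A.4 transfers both conclusions to the original thresholds. ∎

## D Proof of Proposition 5

Let $K=2^D$. Let $Z_1,\dots,Z_D$ be independent uniform signs, and let $\chi$ be their product. Add $K$ further signs, the *decoys*. Given $Z_1,\dots,Z_D$, they are independent with mean $a\chi$, where $a=1/(4K)$. Let $X$ be uniform on $\{-1,1\}^{K+1}$ and independent of $Z$.

The true tree is the complete tree on $Z_1,\dots,Z_D$. In leaf $\ell$ we set

$$f=\chi X_{K+1}+\rho X_\ell,\qquad\rho=1/(8K).$$

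Conditions 1 and R hold with $L=2$ and $\Sigma=I$. The least squares coefficient in a node $A$ is $\mathbb E[\beta(Z)\mid A]$. The gain of a split is therefore the total variance, within $A$, of the conditional mean of $\beta(Z)$ given the side of the split.

Suppose that $A$ fixes only decoys, and let $\bar\chi=\mathbb E[\chi\mid A]$. The posterior odds of $\chi$ in either direction are at most $((1+a)/(1-a))^K<3$, so $|\bar\chi|\le1/2$. An unused decoy has conditional covariance $a(1-\bar\chi^2)$ with $\chi$. Splitting on it gains at least

$$a^2(1-\bar\chi^2)^2\ge\frac{9}{256K^2}>\rho^2.$$

Since $D\ge2$, each of $Z_1,\dots,Z_D$ is independent of the pair formed by $\chi$ and the decoys. Splitting on it does not change the fitted slope of $X_{K+1}$, so it gains at most $\rho^2$.

The first $K$ levels of the greedy tree therefore use only decoys. Every node of depth at most $K$ has conditional squared error at least $1-\bar\chi^2\ge3/4$. A pruning with error at most $3/8$ must thus put probability at least $1/2$ on leaves of depth greater than $K$. Each such leaf has probability at most $2^{-K}(1+a)^K\le2^{1-K}$. Hence there are at least $2^{K-2}$ of them. ∎
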